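# Counting with Attention and Post-LayerNorm: Tight Norm Rates from a Monic Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head followed by layer normalization can count to any length $L$, provided its parameters are large enough. Shaffy, Dhakal, Shrestha and Ross (2026) determined how large. In dimension $d$, correct rounding requires norm $\Theta(L^{3/2}/\sqrt d)$ under bare normalization and $\Theta(L^{3/4}/d^{1/4})$ with a learned gain and bias. We give a short proof of their full theorem, including the optimal error at every budget, for both softmax and linear attention. The lower bound uses no derivatives. We multiply the error by its algebraic conjugate and remove one linear factor, which leaves a monic cubic. An accurate model would make this cubic small at every count, and a third finite difference limits how small it can be.

## 1 Introduction

Layer normalization (LN) removes the length of a vector, so a count that passes through it must be stored as a direction. A linear read-out then has to turn a sequence of directions into equally spaced numbers. Shaffy et al. (2026) measure the cost of doing so by the largest norm of any trainable vector. Their central result, Theorem 2 of that paper, gives the cost when LN follows attention. With a learned gain, it grows more slowly in $L$ than for any other softmax regression model they consider.

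The upper bound in that theorem comes from a short construction. The work lies in the lower bound, which must cover all embeddings and the output shift created by the LN bias. The existing proof handles the shift through a nonlinear differential inequality involving three derivatives of the prediction. Here we replace that analysis with a polynomial factorization.

This note contributes the following:

- We prove the lower bound from the triangle and Cauchy–Schwarz inequalities, one sign change, and one finite difference.
- The same argument covers bare LN, a learned gain and an arbitrary bias. It needs no special treatment of collinear embeddings or short lengths.
- It explains the error rate $L^3/K^2$, where $K$ bounds the effective read-out. The numerator is the size of a monic cubic on $[0,L]$, and the denominator is the cost of clearing a square root.

## 2 Related work

Ouellette et al. (2023) give experimental evidence that softmax and LN hinder generalization in counting. Yehudai et al. (2024) relate counting ability to dimension and vocabulary size, and Behrens et al. (2025) examine how small transformers divide the task between attention and feed-forward layers.

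The closest work is Shaffy et al. (2026). The model, the theorem, the reduction to a normalized line and the upper-bound construction are theirs, and we reprove the parts we need. They give two lower bounds. Their Lemma 4 takes a second difference of the squared normalizer and assumes there is no output shift. Their Lemma 5 allows a shift and is proved by differential convexity. Our new ingredient is an algebraic proof of one lemma that replaces both.

The tools have classical origins. Bounding a quantity from below by multiplying it by its conjugate is the idea of Liouville's bound for quadratic irrationals. That a monic polynomial cannot be uniformly small goes back to Chebyshev, and we use only the elementary finite-difference version. Our first step is a scalar form of the angular-distance inequality of Massera and Schäffer (1958); see also Dunkl and Williams (1964). In other settings, Graham and Hoza (2016) use squaring to limit how often a line meets the square root of a quadratic, and Hsu and Xu (2026) clear attention denominators to obtain polynomials of bounded degree. The proof below assumes none of these results.

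## 3 Problem setup

We use the model of Shaffy et al. (2026). An input has $n$ spaces, $m$ letters and a final boundary token, where $n,m\ge0$ and $n+m\le L$. The target is $n$. All norms are Euclidean.

**Model.** The three symbols have embeddings $e_s,e_\ell,e_\#\in\mathbb R^d$ and scores $c_i=e_i^\top e_\#/\sqrt d$. Softmax and linear attention produce, respectively,
$$
h(n,m)=\frac{ne^{c_s}e_s+me^{c_\ell}e_\ell+e^{c_\#}e_\#}{ne^{c_s}+me^{c_\ell}+e^{c_\#}},
\qquad
h(n,m)=nc_se_s+mc_\ell e_\ell+c_\#e_\#.
$$
Let $P=I-\mathbf 1\mathbf 1^\top/d$ and $\mathrm{LN}_0(h)=\sqrt d\,Ph/\|Ph\|$. The prediction is
$$
\hat y=w^\top\mathrm{LN}_0(h)\quad\text{(bare)},
\qquad
\hat y=w^\top\bigl(g\odot\mathrm{LN}_0(h)+\beta\bigr)\quad\text{(learned)},
$$
where $\odot$ is the coordinatewise product. Parameters are admissible if $Ph(n,m)\ne0$ on every input.

**Error and budget.** Parameters have budget $B$ if $e_s,e_\ell,e_\#,w$, and also $g,\beta$ when present, all have norm at most $B$. Taking the first infimum below over admissible parameters of budget $B$, set
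$$
E^\star(L,d;B)=\inf\ \max_{n+m\le L}|\hat y(n,m)-n|,
\qquad
B_{\min}(L,d)=\inf\{B>0:E^\star(L,d;B)<\tfrac12\}.
$$

## 4 Counting with regression

### 4.1 Post-normalization: the error becomes a cubic

The following is Theorem 2 of Shaffy et al. (2026). Appendix A contains the complete proof.

**Theorem 1 (Regression with post-normalization).** *Let $L\ge4$, $d\ge3$ and $B>0$. Under either attention rule, the following hold with absolute constants.*

*(a) **Bare normalization.***
$$
E^\star(L,d;B)=\Theta\!\left(\min\left\{L,\frac{L^3}{dB^2}\right\}\right),
\qquad
B_{\min}(L,d)=\Theta\!\left(\frac{L^{3/2}}{\sqrt d}\right).
$$

*(b) **Learned gain and bias.***
$$
E^\star(L,d;B)=\Theta\!\left(\min\left\{L,\frac{L^3}{dB^4}\right\}\right),
\qquad
B_{\min}(L,d)=\Theta\!\left(\frac{L^{3/4}}{d^{1/4}}\right).
$$

*In both cases the error has infimum zero over unrestricted parameters, and this infimum is not attained.*

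**The cubic.** On inputs without letters, the prediction has the form $f(n)=t+a(n)/r(n)$. Here $t$ is a constant, $a$ is affine, and $r^2$ is a quadratic, which can be taken monic unless $f$ is constant. The budget gives $|a|\le Kr$, with $K=\sqrt d\,B$ in case (a) and $K=\sqrt d\,B^2$ in case (b). A typical example is $t=0$, $a(x)=Kx$ and $r(x)=\sqrt{K^2+x^2}$. Rationalizing gives
$$
x-f(x)=\frac{x^3}{r(x)\,\bigl(r(x)+K\bigr)}.
$$
For $|x|\le K$, this is a monic cubic divided by a quantity of order $K^2$. We show that every model with error below $L/8$ has a monic cubic $R$ for which
$$
|n-f(n)|\ge\frac{|R(n)|}{24K^2}\qquad(n=0,\dots,L).
$$
Some count has $|R(n)|=\Omega(L^3)$, and the lower bound follows.

**Why the bias does not help.** The error, multiplied by $r$, is $(x-t)r-a$. Its product with the conjugate $(x-t)r+a$ is a monic quartic. A large shift $t$ makes the conjugate large, which would weaken the bound. However, the conjugate always has a real zero $x_0$ within distance $K$ of $t$. Dividing by $x-x_0$ turns the quartic into a cubic, and it bounds the conjugate by $r+2K$ whatever the value of $t$.

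### 4.2 The proofs, compared

Lemma 5 of Shaffy et al. (2026) is enough for both rates, so it is the right point of comparison. Its proof first excludes collinear configurations and changes coordinates. It then computes that $Z=(f')^{-1/2}$ satisfies $Z''\ge\frac{3}{2K^2}Z^{-3}$ wherever $f'>0$. Two uses of the mean value theorem locate an interval on which this applies. Two convexity estimates turn it into a lower bound on $f'$, which is then integrated. The rounding bound needs a further argument for $4\le L\le7$.

Our proof uses none of these steps. It applies a single Lipschitz estimate twice, once to the normalizer and once to the conjugate, and then takes a finite difference.

## 5 Conclusion

The cost of counting after layer normalization follows from the size of a monic cubic at four equally spaced points. The gain affects the argument only by raising $K$ from $\sqrt d\,B$ to $\sqrt d\,B^2$, and the bias affects none of the bounds.

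**Limitations.** As in the original theorem, the model has one head, identity projections and no stability constant in LN. We have not optimized the absolute constants. The separate results of Shaffy et al. (2026) on unnormalized attention, pre-normalization and classification are outside the scope of this note.

## A Proof of Theorem 1

Throughout, $K=\sqrt d\,B$ for bare LN and $K=\sqrt d\,B^2$ for learned LN.

### A.1 Reduction and construction

This subsection follows Shaffy et al. (2026, Appendices D.1, D.3 and D.4).

**Lemma 1 (Form of the prediction).** *For admissible parameters of budget $B$, there are $t\in\mathbb R$ and $A,C,q\in\mathbb R^d$ with $\|q\|\le K$ such that, for $n=0,\dots,L$, we have $A+nC\ne0$ and*
$$
\hat y(n,0)=t+q^\top\frac{A+nC}{\|A+nC\|}.
\tag{1}
$$
*If $e_\ell=0$, then $\hat y(n,m)=\hat y(n,0)$ on every input.*

*Proof.* Admissibility at $(0,0)$ gives $e_\#\ne0$, so $c_\#>0$. Let $A=Pe_\#$ and $C=\rho Pe_s$, with $\rho=e^{c_s-c_\#}$ for softmax attention and $\rho=c_s/c_\#$ for linear attention. If $m=0$ or $e_\ell=0$, then $Ph(n,m)$ is a positive multiple of $A+nC$, and normalization removes the multiple.

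For bare LN take $t=0$ and $q=\sqrt d\,w$. For learned LN take $t=w^\top\beta$ and $q=\sqrt d\,(g\odot w)$, and use $\|g\odot w\|\le\|g\|\|w\|$. ∎

**Lemma 2 (Upper bound).** $E^\star(L,d;B)\le\min\{L,\,L^3/K^2\}$.

*Proof.* The vectors
$$
u=\tfrac1{\sqrt6}(1,1,-2,0,\dots,0),\qquad
v=\tfrac1{\sqrt2}(1,-1,0,\dots,0),\qquad
z=\tfrac1{\sqrt d}\mathbf 1
$$
are orthonormal. Put $\omega=\sqrt2/K$ and
$$
e_\#=\eta(u+z),\qquad e_s=\eta(\omega v+2z),\qquad e_\ell=0,
$$
with $\eta>0$ small enough to meet the budget. Then $c_s=c_\#=2\eta^2/\sqrt d$. Under both attention rules $\rho=1$ and $A+nC=\eta(u+\omega nv)\ne0$, so these embeddings are admissible.

For bare LN take $w=Bv/\sqrt2$. For learned LN take $w=Bv$, $g=\frac B{\sqrt2}(1,1,0,\dots,0)$ and $\beta=0$. Each choice gives $t=0$ and $q=v/\omega$, so $\hat y(n,m)=n/\sqrt{1+\omega^2n^2}$. Since $0\le1-(1+x)^{-1/2}\le x/2$ for $x\ge0$, the error is at most $\omega^2L^3/2=L^3/K^2$. Taking $w=0$ instead gives error $L$. ∎

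### A.2 The cubic lower bound

**Lemma 3 (Cubic obstruction).** *Let $L\ge3$ and $k=\lfloor L/3\rfloor$. Let $f(n)$ be the right side of (1), with $t$ arbitrary, $\|q\|\le K$, and $A+nC\ne0$ for $n=0,\dots,L$. If $\delta=\max_{0\le n\le L}|f(n)-n|$ is less than $L/8$, then*
$$
\delta\ge\frac{k^3}{32K^2}.
$$

*Proof.* A constant $f$ has error at least $L/2$, so $C\ne0$. Dividing $A$ and $C$ by $\|C\|$, assume $\|C\|=1$. For real $x$, put
$$
r(x)=\|A+xC\|,\qquad a(x)=q^\top(A+xC).
$$
Then $r^2$ is a monic quadratic, $a$ is affine, and $|a|\le Kr$. Since $a$ is $K$-Lipschitz and $r$ is $1$-Lipschitz,
$$
a-\sigma r\ \text{ is $2K$-Lipschitz for every constant }|\sigma|\le K.
\tag{2}
$$

**Step 1: bound the normalizer.** Given a count $n$, choose $n'\in\{0,L\}$ with $|n-n'|\ge L/2$. Then
$$
|f(n)-f(n')|\ge|n-n'|-2\delta\ge\tfrac12|n-n'|.
$$
For $\sigma=a(n')/r(n')$, the function $a-\sigma r$ vanishes at $n'$. By (2),
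$$
r(n)\,|f(n)-f(n')|=|a(n)-\sigma r(n)|\le2K|n-n'|.
$$
Hence $r(n)\le4K$.

**Step 2: multiply by the conjugate.** Define
$$
F(x)=(x-t)r(x)-a(x),\qquad G(x)=(x-t)r(x)+a(x).
$$
At each count, $|F(n)|=r(n)\,|n-f(n)|\le4K\delta$.

Because $|a|\le Kr$, we have $G(t-K)\le0\le G(t+K)$. So $G(x_0)=0$ for some $x_0$ with $|t-x_0|\le K$. The product $FG=(x-t)^2r^2-a^2$ is a monic quartic vanishing at $x_0$. Therefore
$$
F(x)G(x)=(x-x_0)R(x)
$$
for a monic cubic $R$.

Now write
$$
G(x)=(x-x_0)\,r(x)+\bigl[a(x)-(t-x_0)\,r(x)\bigr].
$$
The bracket vanishes at $x_0$, so (2) gives $|G(x)|\le(r(x)+2K)\,|x-x_0|$. Thus $|R(x)|\le(r(x)+2K)\,|F(x)|$ for $x\ne x_0$, and also at $x_0$ by continuity. At every count,
$$
|R(n)|\le6K\cdot4K\delta=24K^2\delta.
$$

**Step 3: take a third difference.** Since $R$ is a monic cubic and $3k\le L$,
$$
6k^3=R(3k)-3R(2k)+3R(k)-R(0)\le8\cdot24K^2\delta.
$$
This is the claimed bound. ∎

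### A.3 Error rates and rounding budgets

*Proof of Theorem 1.* For $L\ge3$ we have $\lfloor L/3\rfloor\ge L/5$. Lemmas 1–3 therefore give
$$
\min\left\{\frac L8,\ \frac{L^3}{4000K^2}\right\}
\le E^\star(L,d;B)\le
\min\left\{L,\ \frac{L^3}{K^2}\right\}.
\tag{3}
$$
Substituting $K^2=dB^2$ or $K^2=dB^4$ proves both error rates.

For $L\ge4$ we have $L/8\ge\frac12$. By (3), $E^\star<\frac12$ requires $K^2>L^3/2000$, and it holds whenever $K^2>2L^3$. Hence
$$
\left(\frac{L^3}{2000\,d}\right)^{1/p}\le B_{\min}(L,d)\le\left(\frac{2L^3}{d}\right)^{1/p},
$$
with $p=2$ for bare LN and $p=4$ for learned LN. These are the two rounding rates.

Finally, the upper bound in (3) tends to zero as $B\to\infty$. Every finite choice of parameters has some finite budget, at which the lower bound in (3) is positive. The unrestricted infimum is therefore zero and is not attained. ∎
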